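# DETERMINISTIC EXTENDED RESTRICTED ISOMETRIES FOR BASIS-PURSUIT DE-QUANTIZING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix has the extended restricted isometry property (RIP) if it maps $k$-sparse vectors almost isometrically from $\ell_2$ into $\ell_p$. For $p>2$, at least order $k^{p/2}$ rows are needed. Random matrices attain this exponent, whereas deterministic constructions based on coherence use about $k^p$ rows. We give a deterministic polynomial-time construction with $O((k\log n_a)^{p/2+1+\rho})$ rows, for every real $p>2$, every $\rho>0$, and any number $n_a$ of columns. Up to logarithms, the cost of removing randomness thus falls from a factor $k^{p/2}$ to a factor $k^{1+\rho}$, however large $p$ is. The construction also supplies a sensing matrix for any given incoherent dictionary. For these matrices, an $\ell_p$ constraint improves the worst-case error of basis pursuit de-noising under bounded noise by a factor of order $\sqrt p$.

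***Index Terms*—** Restricted isometry property, deterministic constructions, coherence, de-quantizing, tree codes.

## 1. INTRODUCTION

Suppose that a signal $\mathbf A\boldsymbol x$ is sparse in a dictionary $\mathbf A\in\mathbb R^{m_a\times n_a}$, $m_a\leqslant n_a$, whose columns $\boldsymbol a_i$ have unit length. We wish to estimate $\boldsymbol x$ from

$$\boldsymbol z=\mathbf\Phi\mathbf A\boldsymbol x+\boldsymbol n,\qquad(1)$$

where the sensing matrix $\mathbf\Phi\in\mathbb R^{m\times m_a}$ is ours to design and $\|\boldsymbol n\|_p\leqslant\eta$ for some $p>2$. The main example is rounding error, which is small in every entry. The decoder suited to such noise is generalized basis-pursuit de-quantizing [1, 2],

$$(\mathrm{BP\,DQ}_{p,q})\quad\text{minimize }\|\hat{\boldsymbol x}\|_q\ \text{ s.t. }\|\boldsymbol z-\mathbf\Phi\mathbf A\hat{\boldsymbol x}\|_p\leqslant\varepsilon_p,$$

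with $0<q\leqslant1$. Basis pursuit de-noising (BP DN) is the case $(p,q)=(2,1)$.

The analysis in [2] rests on the following notion. A matrix $\mathbf B$ has the *extended RIP $(p,2)$* of order $k$ and constant $\delta<1$ if, for some $\nu>0$ and all $k$-sparse $\boldsymbol x$,

$$\nu^2(1-\delta)\|\boldsymbol x\|_2^2\leqslant\|\mathbf B\boldsymbol x\|_p^2\leqslant\nu^2(1+\delta)\|\boldsymbol x\|_2^2.\qquad(2)$$

Pope, Studer, and Baes [1] pointed out that deterministic matrices with this property were lacking, and worked with coherence instead. Their guarantee is deterministic, but it shows no benefit from taking $p>2$.

**Contributions:** We construct matrices satisfying (2) whose number of rows grows like $k^{p/2+1+\rho}$. To our knowledge, for an unrestricted number of columns no exponent below $p$ was known for any $p>2$. More generally, for every dictionary $\mathbf A$ we compute a matrix $\mathbf\Phi$ such that the extended RIP constant of $\mathbf{\Phi A}$ is controlled by the coherence of $\mathbf A$. We deduce a deterministic recovery guarantee that improves as $p$ grows.

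**Notation:** The coherence of $\mathbf A$ is $\mu=\max_{i\neq j}|\langle\boldsymbol a_i,\boldsymbol a_j\rangle|$. The set $\mathrm{supp}_s(\boldsymbol x)$ indexes $s$ entries of $\boldsymbol x$ of largest magnitude, and $\boldsymbol x_{\mathcal S}$ is the restriction of $\boldsymbol x$ to $\mathcal S$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a function on a finite set, $\|\cdot\|_{L_r}$ refers to the uniform probability measure. We write $\gamma_r$ for the $L_r$ norm of a standard Gaussian variable; it is of order $\sqrt r$.

## 2. BACKGROUND

The coherence-based guarantee reads as follows when $q=1$.

**Theorem 1** ([1, Thm. 3])**.** *Let $\mathbf\Phi=\mathbf I$, $\eta\leqslant\varepsilon_p$, $n_x<(1+\mu^{-1})/2$, and $\mathcal X=\mathrm{supp}_{n_x}(\boldsymbol x)$. Every solution of $(\mathrm{BP\,DQ}_{p,1})$ obeys*

$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2\leqslant C\,m^{\frac12-\frac1p}(\eta+\varepsilon_p)+C'\|\boldsymbol x-\boldsymbol x_{\mathcal X}\|_1,$$

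*with $C$ and $C'$ determined by $\mu$ and $n_x$.*

If $\|\boldsymbol n\|_\infty\leqslant\tau$ and $\eta=\varepsilon_p=m^{1/p}\tau$, the first term does not depend on $p$. For random matrices one can do better.

**Theorem 2** ([2, Prop. 1])**.** *Fix $p\geqslant2$ and $\delta\in(0,1)$. A standard Gaussian $m\times n_a$ matrix with $m\geqslant C_{p,\delta}\,(k\log(en_a/k))^{p/2}$ satisfies (2) with high probability, where $\nu$ is the expected $\ell_p$ norm of a column.*

In [2] this leads to a quantization error smaller by a factor of order $\sqrt p$. The exponent $p/2$ is optimal, by a classical argument.

**Proposition 3** (cf. [3])**.** *A matrix satisfying (2) has at least $\gamma_p^{-p}\big(\frac{1-\delta}{1+\delta}\big)^{p/2}k^{p/2}$ rows.*

*Proof.* Keep $k$ columns, and let $\boldsymbol b_1,\dots,\boldsymbol b_m$ be the resulting rows. Taking $\boldsymbol x=\boldsymbol b_i$ in (2) gives $\|\boldsymbol b_i\|_2^2\leqslant\nu^2(1+\delta)$. Averaging the lower bound over a Gaussian $\boldsymbol x$ gives $(\nu^2(1-\delta)k)^{p/2}\leqslant\gamma_p^p\sum_i\|\boldsymbol b_i\|_2^p$. $\square$

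The usual deterministic route has two steps. One applies a matrix with $D$ rows and the ordinary RIP, and then embeds all of $\ell_2^D$ into $\ell_p$; see [5] for an instance based on fourth moments. By Proposition 3, the second step needs at least order $D^{p/2}$ rows. Incoherent matrices such as those of [4] have $D\gtrsim k^2$, which gives $k^p$. For even $p$, bounding the mixed moments of the columns one at a time with small-bias spaces [6] leads to the same exponent.

The ordinary RIP has been achieved slightly beyond the square-root bottleneck in [7], and recently with $k=D^{2/3-o(1)}$ in [8]. Even if one ignores any restriction on $n_a$ and grants an optimal second step, the latter result yields the exponent $3p/4$.

It is suggested in [1, Sec. 2] that the constant in (2) can be bounded by $\mu(k-1)$. This holds for $p=2$ but not for $p>2$, as the identity matrix shows. We will see that the bound becomes essentially correct once a suitable $\mathbf\Phi$ is applied.

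## 3. DETERMINISTIC EXTENDED RESTRICTED ISOMETRIES

Our main result makes no assumption on the dictionary and holds for all coefficient vectors.

**Theorem 4.** *Fix $p>2$ and $\delta,\rho\in(0,1)$. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a dictionary $\mathbf A$ with $n_a\geqslant2$ and an integer $1\leqslant k\leqslant n_a$, the algorithm outputs a matrix $\mathbf\Phi$ with*

$$m\leqslant C\,(k\log n_a)^{\frac p2+1+\rho}\qquad(3)$$

*rows such that, for all $\boldsymbol x\in\mathbb R^{n_a}$ and all $r\in[2,p]$,*

$$\Big|\,\nu_r^{-2}\|\mathbf{\Phi A}\boldsymbol x\|_r^2-\|\mathbf A\boldsymbol x\|_2^2\Big|\leqslant\delta\Big(\|\mathbf A\boldsymbol x\|_2^2+\frac{\|\boldsymbol x\|_1^2}{k}\Big),\qquad(4)$$

*where $\nu_r=\gamma_r\,m^{1/r-1/2}$.*

*Proof.* The construction and its analysis are given in Appendix A. $\square$

**Corollary 5.** *If $\mu(k-1)+3\delta<1$, then $\mathbf{\Phi A}$ has the extended RIP $(r,2)$ of order $k$ with constant $\mu(k-1)+3\delta$, simultaneously for all $r\in[2,p]$. For $\mathbf A=\mathbf I$, the $m\times n_a$ matrix $\mathbf\Phi$ has this property with constant $2\delta$.*

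*Proof.* A $k$-sparse vector satisfies $\|\boldsymbol x\|_1^2\leqslant k\|\boldsymbol x\|_2^2$. By Geršgorin's theorem, it also satisfies $\big|\|\mathbf A\boldsymbol x\|_2^2-\|\boldsymbol x\|_2^2\big|\leqslant\mu(k-1)\|\boldsymbol x\|_2^2$. Insert both bounds into (4). $\square$

Our construction also passes through a space of dimension $D\approx k^2$, but it does not embed all of that space. We arrange about $D^{(p+2)/4}$ test vectors as the leaves of a tree. Each is a tensor product of short sign vectors, selected along its branch by a tree code. The key estimate, Proposition 13, bounds the $p$th moment over the leaves for every vector whose energy at each node is at most about the square root of that node's relative dimension. For images of sparse vectors, this hypothesis follows from conditions on *pairs* of columns, and those can be enforced in polynomial time. A final step removes the remaining distortion.

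Several ingredients come from earlier work. Tensor products of a small random object were used for Euclidean sections of $\ell_1$ by Indyk and Szarek [9]. Tree codes, including the random convolutional construction, are due to Schulman [10]. Our first step is a pessimistic-estimator argument [11], in the spirit of derandomized dimension reduction [12]. Our last step groups coordinates along an expander, following the idea of [13, 14]. The new elements are the tree-coded family of test vectors and its moment bound.

## 4. COMPARISON AND APPLICATION

### 4.1. Comparison of different constructions

The table lists the exponent of $k$ in the number of rows, omitting arbitrarily small terms. The entries for the two-step route are the best that Proposition 3 permits.

| Construction | General $p$ | $p=4$ | $p=8$ | $p=64$ |
|---|---|---|---|---|
| Random (optimal) | $p/2$ | 2 | 4 | 32 |
| Two steps, using coherence | $p$ | 4 | 8 | 64 |
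| Two steps, using [8] where it applies | $3p/4$ | 3 | 6 | 48 |
| Theorem 4 | $p/2+1$ | 3 | 5 | 33 |

Theorem 4 improves on the coherence route for all $p>2$, and on the route through [8] for all $p>4$. The ratio of its exponent to the optimal one tends to $1$ as $p\to\infty$.

### 4.2. De-quantization of sparse signals

**Theorem 6.** *Let $k=72n_x\leqslant\min\{n_a,\mu^{-1}\}$, and let $\mathbf\Phi$ be given by Theorem 4 with $\delta=1/2$. Assume (1) with $\|\boldsymbol n\|_p\leqslant\eta\leqslant\varepsilon_p$, and put $\mathcal X=\mathrm{supp}_{n_x}(\boldsymbol x)$. Every solution of $(\mathrm{BP\,DQ}_{p,q})$ obeys*

$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2\leqslant\frac{3}{\gamma_p}\,m^{\frac12-\frac1p}(\eta+\varepsilon_p)+C_q\,n_x^{\frac12-\frac1q}\|\boldsymbol x-\boldsymbol x_{\mathcal X}\|_q,$$

*where $C_q$ depends on $q$ alone.*

*Proof.* This is derived from (4) in Appendix B. $\square$

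For an $n_x$-sparse signal with $\|\boldsymbol n\|_\infty\leqslant\tau$ and $\varepsilon_p=m^{1/p}\tau$, the error is at most $6\sqrt m\,\tau/\gamma_p$. Now consider (BP DN) with the same matrix and $\varepsilon_2=\sqrt m\,\tau$. By (4), the columns of $\mathbf{\Phi A}$ have length at most $\sqrt2$. Hence (BP DN) returns $\boldsymbol 0$ when $\boldsymbol x=\sqrt{m/2}\,\tau\boldsymbol e_1$ and $\boldsymbol n=\boldsymbol 0$. The two worst-case errors therefore differ by a factor of at least order $\sqrt p$. For these matrices, this answers the question in [1] of whether a different norm constraint gives a provable gain.

Theorem 6 uses only the lower half of (4). Such one-sided conditions can hold with far fewer rows, as shown for random matrices in [15]. It is the upper half that makes Theorem 4 difficult and determines the count (3).

## 5. CONCLUSION

For every $p>2$, the extended RIP can be achieved in deterministic polynomial time with a number of rows within a factor $k^{1+\rho}$ of the optimum, up to logarithms. For a prescribed dictionary, the resulting constant is governed by the coherence. The constants and the degree of the running time are large, so the result is asymptotic. We do not know how to remove the remaining factor $k$. As $p$ decreases to $2$, it becomes the square-root bottleneck for the ordinary RIP with an unrestricted number of columns.

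## A. PROOF OF THEOREM 4

Throughout, $\beta=p/2>1$. We begin with the two lemmas that provide the first and last steps of the construction.

### A.1. Two general tools

**Lemma 7.** *Given $N$ matrices of size $s\times s$, one can find in polynomial time a vector $\boldsymbol\sigma\in\{\pm1\}^s$ such that each given matrix $\mathbf B$ satisfies*

$$|\boldsymbol\sigma^T\mathbf B\boldsymbol\sigma-\operatorname{tr}\mathbf B|\leqslant3\kappa\|\mathbf B\|_F,\qquad\kappa=\log(4N(s+1)).$$

*Proof.* Call a sum $\sum_ic_i\sigma_i$ *adapted* if $c_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Given at most $N(s+1)$ adapted sums, choose the signs in order. After $j$ choices, define a potential by adding

$$\exp\Big(\pm\sum_{i\leqslant j}c_i\sigma_i-\frac12\sum_{i\leqslant j}c_i^2\Big)$$

over all the sums and both signs $\pm$. Since $\cosh c\leqslant e^{c^2/2}$, one value of the next sign does not increase the potential. Allowing a factor $2$ for finite precision, we end with potential at most $e^\kappa$. Every sum then satisfies

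$$\Big|\sum_ic_i\sigma_i\Big|\leqslant\kappa+\frac12\sum_ic_i^2.\qquad(5)$$

Normalize $\|\mathbf B\|_F=1$. Put $Y_j=\sum_{i<j}(B_{ij}+B_{ji})\sigma_i$ and $b_j^2=\sum_{i<j}(B_{ij}+B_{ji})^2$, so that $\sum_jb_j^2\leqslant2$. For each $\mathbf B$, use the adapted sums $\sqrt{2\kappa}\,Y_j/b_j$ (when $b_j\ne0$) and $\sum_jY_j\sigma_j=\boldsymbol\sigma^T\mathbf B\boldsymbol\sigma-\operatorname{tr}\mathbf B$. For the former, (5) gives $Y_j^2\leqslant2\kappa b_j^2$. For the latter, it then gives the bound $\kappa+2\kappa$. $\square$

**Lemma 8.** *For $\delta\in(0,1)$ there is a constant $C_1=C_1(p,\delta)$ with the following property. Let $K\geqslant2$, and let $\Omega$ be a finite set whose size is a square. In time polynomial in $K|\Omega|$, one can construct a set $\Omega'$ with $|\Omega'|\leqslant K^{C_1}|\Omega|$ and a linear map $f\mapsto F$ from $\mathbb R^\Omega$ to $\mathbb R^{\Omega'}$ such that, for all $r\in[2,p]$,*

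$$\Big|\gamma_r^{-2}\|F\|_{L_r}^2-\|f\|_{L_2}^2\Big|\leqslant\delta\Big(\|f\|_{L_2}^2+2K^{-2}\|f\|_{L_p}^2\Big).$$

*Proof.* There is an integer $t_0=t_0(p,\delta)$ such that $t_0$-wise independent uniform signs $\sigma_j$ satisfy

$$\Big|\gamma_r^{-2}\Big\|\sum_jc_j\sigma_j\Big\|_{L_r}^2-\|\boldsymbol c\|_2^2\Big|\leqslant\delta\|\boldsymbol c\|_2^2\qquad(6)$$

whenever $r\in[2,p]$ and $\max_jc_j^2\leqslant\|\boldsymbol c\|_2^2/t_0$. To see this, take any sequence of such sums with $\|\boldsymbol c\|_2=1$ and $t_0\to\infty$. Each fixed integer moment eventually equals that for independent signs. It therefore tends to the Gaussian moment, by the central limit theorem and Khintchine's inequality. The sums thus converge in law to a Gaussian with all moments bounded, so their $L_r$ norms converge uniformly on $[2,p]$.

The Margulis–Gabber–Galil graph on $\Omega$ is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2<0.9\cdot8$ [16, Thm. 8.2]. Let $\mathsf N$ average over the endpoints of all walks of length $h$, and let $\mathsf E$ average over $\Omega$. The operator $\mathsf N-\mathsf E$ has norm at most $0.9^h$ on $L_2$, and at most $2$ on $L_1$ and $L_\infty$. By the Riesz–Thorin theorem, its norm on $L_\beta$ is at most $2\cdot0.9^{h\vartheta}$, where $\vartheta=2\min\{1/\beta,1-1/\beta\}>0$.

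Choose the least $h$ for which this bound is at most $\delta K^{-2}$. Since $1\leqslant r/2\leqslant\beta$,

$$\Big|\|\mathsf N(f^2)\|_{L_{r/2}}-\|f\|_{L_2}^2\Big|\leqslant\|(\mathsf N-\mathsf E)(f^2)\|_{L_\beta}\leqslant\delta K^{-2}\|f\|_{L_p}^2.\qquad(7)$$

Put $b=t_08^h$. For $\omega\in\Omega$, let $\omega_1,\dots,\omega_b$ list the endpoints of the walks from $\omega$, each walk being repeated $t_0$ times. Let $\boldsymbol\sigma$ range over a $t_0$-wise independent family of at most $(2b)^{t_0}$ vectors in $\{\pm1\}^b$. Such a family is obtained by taking one bit of each value of the polynomials of degree less than $t_0$ over a binary field with between $b$ and $2b$ elements. Define

$$F(\omega,\boldsymbol\sigma)=b^{-1/2}\sum_{j=1}^b\sigma_jf(\omega_j).$$

For fixed $\omega$, (6) applies with $\|\boldsymbol c\|_2^2=\mathsf N(f^2)(\omega)$. Hence $\gamma_r^{-2}\|F\|_{L_r}^2$ is within a factor $1\pm\delta$ of $\|\mathsf N(f^2)\|_{L_{r/2}}$, and (7) gives the claimed inequality. Finally, $(2b)^{t_0}\leqslant K^{C_1}$ by the choice of $h$. $\square$

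### A.2. The tree

Fix an integer $T\geqslant3$. For an integer $d$, set

$$M=\lceil d^{(\beta+1)/2}\rceil,\quad\theta=d^{-\frac12+\frac1T},\quad L=(\log d)^2,\quad\Lambda=d^{\beta/T}.$$

We take $d$ so large, depending only on $p$ and $T$, that Lemma 10 below holds and

$$8\leqslant8L\leqslant d^{1/(2T)},\qquad M+2\leqslant d^\beta.\qquad(8)$$

Let $Q$ be a prime between $(12M)^T$ and $2(12M)^T$.

Consider the $M$-ary tree of depth $\ell$. A node of depth $|v|=j$ is a word $v=(v_1,\dots,v_j)\in\{1,\dots,M\}^j$. Two nodes of depth $j$ are *$s$ apart* if their last common ancestor has depth $j-s$. Given $g_0,\dots,g_{\ell-1}\in\mathbb F_Q$, assign to each node of depth $j\geqslant1$ the label

$$\lambda(v)=\Big(j\bmod T,\ \sum_{i=1}^jg_{j-i}v_i\Big)\in\mathbb Z_T\times\mathbb F_Q.$$

**Lemma 9** (cf. [10])**.** *In time $2^{O(\ell)}$ one can find $g_0,\dots,g_{\ell-1}$ with the following property. If two nodes are $s\geqslant1$ apart, then their branches carry equal labels on fewer than $s/T$ of the last $s$ levels.*

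*Proof.* Let $\Delta_1,\dots,\Delta_s$ be the differences of the last $s$ letters, so that $\Delta_1\neq0$ in $\mathbb F_Q$. The differences of the labels are $\sum_{i\leqslant j}g_{j-i}\Delta_i$ for $1\leqslant j\leqslant s$. They form an invertible triangular function of $g_0,\dots,g_{s-1}$. For uniformly random $g_i$, at least $s/T$ of them vanish with probability at most $2^sQ^{-s/T}\leqslant(6M)^{-s}$.

There are at most $(2M)^s$ difference sequences of length $s$, and $\sum_{s\geqslant1}3^{-s}<1$. A good choice therefore exists, and exhaustive search finds it. $\square$

In particular, the branches of nodes that are $s\leqslant T$ apart have different labels on each of the last $s$ levels.

A *string* is a sequence $\pi=(\lambda_0,\dots,\lambda_t)$ of labels whose first components are consecutive residues. Once vectors $\boldsymbol o_\lambda$ are attached to the labels, we write $\boldsymbol o_\pi=\boldsymbol o_{\lambda_0}\otimes\dots\otimes\boldsymbol o_{\lambda_t}$.

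**Lemma 10.** *For sufficiently large $d$, there are vectors $\boldsymbol o_\lambda\in\{\pm d^{-1/2}\}^d$ with the following properties.*

*(a) If $\lambda\neq\lambda'$, then $|\langle\boldsymbol o_\lambda,\boldsymbol o_{\lambda'}\rangle|\leqslant L/\sqrt d$.*

*(b) Let $0\leqslant t<T$. Let $\mathcal I$ and $\mathcal J$ be disjoint sets of at most $d$ strings each, all of length $t+1$ and starting at the same residue. If any two strings in $\mathcal I\cup\mathcal J$ differ in every position, then*

$$\big\|(\langle\boldsymbol o_\pi,\boldsymbol o_{\pi'}\rangle)_{\pi\in\mathcal I,\,\pi'\in\mathcal J}\big\|\leqslant L\theta^t.$$

*Proof.* Choose all signs independently and uniformly. For distinct labels $\lambda_i$ and fixed vectors $\boldsymbol y_i$ with $\sum_i\|\boldsymbol y_i\|_2^2\leqslant Z^2$, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_i\langle\boldsymbol o_{\lambda_i},\boldsymbol y_i\rangle\Big|>cZ\Big)\leqslant2e^{-dc^2/2}.\qquad(9)$$

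There are $d^{O(1)}$ labels. Taking $c=L/\sqrt d$ shows that (a) holds with probability tending to one.

From now on let $c=\sqrt L/2$. The bound in (9) is then $2\exp(-d\log^2d/8)$, which survives a union bound over $\exp(O(d\log d))$ events. Recall that the spectral norm of a matrix with at most $d$ rows and columns is at most twice the maximum of its bilinear form over two $1/4$-nets of the unit spheres, each of size at most $9^d$.

First apply (9) with $\boldsymbol y_i=\xi_i\boldsymbol\zeta$, for net points $\boldsymbol\xi$ and $\boldsymbol\zeta$. With probability tending to one, every matrix whose columns are at most $d$ vectors $\boldsymbol o_\lambda$ with distinct labels has norm at most $\sqrt L$.

Next fix $\mathcal I$ and $\mathcal J$; there are $\exp(O(d\log d))$ choices. Write the entries of the matrix in (b) as $\langle\boldsymbol o_{\pi_0},\boldsymbol o_{\pi'_0}\rangle\Gamma_{\pi\pi'}$. Here $\pi_0$ is the first label of $\pi$, and $\Gamma_{\pi\pi'}$ is the product of the other $t$ inner products. Let $\mathbf O$ have the columns $\boldsymbol o_{\pi'_0}$, $\pi'\in\mathcal J$.

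Condition on all vectors except $\boldsymbol o_{\pi_0}$, $\pi\in\mathcal I$. This fixes $\mathbf O$. It also fixes $\Gamma$, because $t<T$ forces the later labels to have residues different from the first. For unit vectors $\boldsymbol\xi$ and $\boldsymbol\zeta$, the bilinear form equals

$$\sum_{\pi\in\mathcal I}\langle\boldsymbol o_{\pi_0},\boldsymbol y_\pi\rangle,\qquad\boldsymbol y_\pi=\xi_\pi\sum_{\pi'\in\mathcal J}\Gamma_{\pi\pi'}\zeta_{\pi'}\boldsymbol o_{\pi'_0}.$$

Thus (9) applies with $Z=\|\mathbf O\|\max|\Gamma_{\pi\pi'}|$. With probability tending to one, all the matrices in (b) have norm at most $\sqrt L\,Z$. On the two earlier events, $Z\leqslant\sqrt L\,(L/\sqrt d)^t\leqslant\sqrt L\,\theta^t$. $\square$

These vectors depend only on $p$ and $T$, so they form a table of constant size.

For a descendant $v'$ of $v$, let $\boldsymbol u_{v,v'}$ be the tensor product of the vectors attached to the labels on the path from $v$ (excluded) to $v'$ (included). When $v$ is the root, we write $\boldsymbol u_{v'}$. These are unit vectors. If two descendants $v',v''$ of $v$ are $s$ apart, then Lemma 9, Lemma 10(a), and (8) give

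$$|\langle\boldsymbol u_{v,v'},\boldsymbol u_{v,v''}\rangle|\leqslant(L/\sqrt d)^{s(1-1/T)}\leqslant(\theta/8)^s.\qquad(10)$$

### A.3. The moment bound

Let $D=d^\ell$ and fix $\boldsymbol w\in\mathbb R^D$. Associate with each node the orthogonal projection $\mathbf P_v=\boldsymbol u_v\boldsymbol u_v^T\otimes\mathbf I$, of rank $d^{\ell-|v|}$, and the *energy*

$$e(v)=\boldsymbol w^T\mathbf P_v\boldsymbol w=\|(\boldsymbol u_v^T\otimes\mathbf I)\boldsymbol w\|_2^2.$$

Energy does not increase along a branch. We discard all nodes of energy zero.

Let $J$ be a set of descendants of $v$ of equal depth, and let $\mathbf G_J$ be the Gram matrix of the vectors $\boldsymbol u_{v,v'}$, $v'\in J$. Since $\boldsymbol u_{v'}=\boldsymbol u_v\otimes\boldsymbol u_{v,v'}$, we have

$$\sum_{v'\in J}e(v')\leqslant\|\mathbf G_J\|\,e(v).\qquad(11)$$

Define the *height* of $v$ to be $\theta^{-|v|}e(v)$. We use two kinds of downward paths.

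- An *ascent* is a path whose last node has the greatest height on the path, ties being allowed. Let $\mathcal A_t(v)$ be the set of endpoints of ascents with $t\geqslant0$ steps from $v$.
- An *excursion* consists of one step followed by an ascent, and ends at a height strictly below that of its first node. Let $\mathcal E_s(v)$ be the set of endpoints of excursions with $s\geqslant1$ steps from $v$.

**Lemma 11.** *For all $v$ and $t$, we have $|\mathcal A_t(v)|\leqslant2\theta^{-t}$ and $\|\mathbf G_{\mathcal A_t(v)}\|\leqslant2$.*

*Proof.* The case $t=0$ is clear. Let $t\geqslant1$, assume the claim for shorter ascents, and put $N=|\mathcal A_t(v)|$. A final segment of an ascent is an ascent. Hence, for $1\leqslant s<t$, at most $2\theta^{-s}$ members of $\mathcal A_t(v)$ are $s$ apart from a given member. By (10) and Geršgorin's theorem,

$$\|\mathbf G_{\mathcal A_t(v)}\|\leqslant1+\sum_{s=1}^{t-1}2\cdot8^{-s}+N(\theta/8)^t\leqslant\frac97+\frac{N\theta^t}8.$$

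Every endpoint has energy at least $\theta^te(v)$, so (11) gives $N\theta^t\leqslant9/7+N\theta^t/8$. Thus $N\theta^t\leqslant2$, and both claims follow. $\square$

**Lemma 12.** *For all $v$ and $s\geqslant1$,*

$$\sum_{v'\in\mathcal E_s(v)}e(v')^\beta\leqslant(\Lambda\theta^{\beta-1})^s\,e(v)^\beta.$$

*Proof.* Scale $\boldsymbol w$ so that $e(v)=1$, and write $s=t+1$ and $\mathcal E=\mathcal E_s(v)$. Every member of $\mathcal E$ has energy less than $\theta^s$. By Lemma 11, at most $2\theta^{-t}$ members lie under any one child of $v$. In particular, $|\mathcal E|\leqslant2M\theta^{-t}$.

For $J\subseteq\mathcal E$, write $\mathbf G_J=\mathbf G'+\mathbf G''$, where $\mathbf G'$ retains the entries for pairs under the same child of $v$. This part is block diagonal, and $\|\mathbf G'\|\leqslant2$ by Lemma 11.

*Case $s>T$.* Take $J=\mathcal E$. By (10), $\|\mathbf G''\|\leqslant|\mathcal E|(\theta/8)^s\leqslant M$. By (11) and (8), the total energy of $\mathcal E$ is at most $M+2\leqslant\Lambda^T\leqslant\Lambda^s$. Multiplying by $\theta^{(\beta-1)s}$ proves the claim.

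*Case $s\leqslant T$.* Let $J\subseteq\mathcal E$ be arbitrary. List its members so that those under the same child are consecutive, and deal them cyclically into

$$R=\max\{\lfloor2\theta^{-t}\rfloor,\lceil|J|/d\rceil\}\leqslant2\theta^{-t}+|J|/d$$

classes. Each class has at most $d$ members, and at most one under each child.

Consider the block of $\mathbf G''$ indexed by two classes, which may coincide. We use a standard decoupling argument (cf. [17]). Color the children of $v$ red or blue, independently and uniformly. Keep the rows under red children and the columns under blue children, and set all other entries to zero. The block is four times the expectation of the resulting matrix.

The retained rows and columns all lie under different children of $v$. By Lemma 9, their strings differ in every position, so Lemma 10(b) applies. Each block therefore has norm at most $4L\theta^t$. As there are $R\times R$ blocks,

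$$\|\mathbf G_J\|\leqslant2+4L\theta^tR\leqslant10L+4L\theta^t|J|/d.\qquad(12)$$

Now let $J$ consist of the members of $\mathcal E$ with energy at least $8L\theta^t/d$, and let $E$ be their total energy. By (11) and (12), $E\leqslant10L+E/2$. These members therefore contribute at most $20L\theta^{(\beta-1)s}$ to the sum.

Since $M\leqslant2d^{(\beta+1)/2}$ and $d^{-1/2}\leqslant\theta$, the other members contribute at most

$$2M\theta^{-t}\Big(\frac{8L\theta^t}d\Big)^\beta\leqslant4(8L)^\beta d^{-\frac{\beta-1}2}\theta^{(\beta-1)t}\leqslant4(8L)^\beta\theta^{(\beta-1)s}.$$

Finally, (8) gives $20L+4(8L)^\beta\leqslant(8L)^{2\beta}\leqslant\Lambda\leqslant\Lambda^s$. $\square$

**Proposition 13.** *Suppose that $e(v)\leqslant S^2\theta^{|v|}$ for every node $v$. Then the function $f(v)=\sqrt D\,\langle\boldsymbol u_v,\boldsymbol w\rangle$ on the leaves satisfies*

$$\|f\|_{L_p}\leqslant2D^{1/T}S.$$

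*Proof.* We cut each branch as in the rising sun lemma. Start at the leaf, move to its nearest ancestor of strictly greater height, and repeat until there is no such ancestor. Each piece traversed is an excursion. What remains is an ascent from the root, of some length $j\geqslant0$.

There are at most $2^\ell$ possibilities for the set of depths at which cuts occur. Fix one of them. By Lemma 11, (11), and the hypothesis,

$$\sum_{v\in\mathcal A_j(\mathrm{root})}e(v)^\beta\leqslant(S^2\theta^j)^{\beta-1}\cdot2S^2=2S^p\theta^{(\beta-1)j}.$$

Apply Lemma 12 to each excursion, beginning with the deepest. The leaves with this set of cuts contribute at most $2S^p(\Lambda\theta^{\beta-1})^\ell$ to $\sum_ve(v)^\beta$. Summing over the sets of cuts gives

$$\|f\|_{L_p}^p=\frac{D^\beta}{M^\ell}\sum_{|v|=\ell}e(v)^\beta\leqslant2S^p\Big(\frac{2\Lambda\theta^{\beta-1}d^\beta}M\Big)^\ell.$$

Because $M\geqslant d^{(\beta+1)/2}$, the quantity in parentheses is at most $2d^{(2\beta-1)/T}$. By (8), this is at most $d^{p/T}$. $\square$

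### A.4. The construction

*Proof of Theorem 4.* Put $\delta'=\delta/4$. The integer $T$ will be fixed at the end in terms of $p,\delta,\rho$, and $C$ denotes constants depending only on these parameters. The depth $\ell$ will be even, so that the number $M^\ell$ of leaves is a square.

Let $\mathbf\Sigma=DM^{-\ell}\sum_{|v|=\ell}\boldsymbol u_v\boldsymbol u_v^T$. Then $\|f\|_{L_2}^2=\boldsymbol w^T\mathbf\Sigma\boldsymbol w$ and $\operatorname{tr}\mathbf\Sigma=D$. From (10) and $M\theta^2\geqslant1$,

$$\frac{\|\mathbf\Sigma\|_F^2}{D^2}\leqslant\sum_{s=0}^\ell M^{s-\ell}(\theta/8)^{2s}\leqslant2\theta^{2\ell}.\qquad(13)$$

For a node $v$ of depth $j$,

$$\frac{\operatorname{tr}\mathbf P_v}D=d^{-j}\leqslant\theta^j,\qquad\frac{\|\mathbf P_v\|_F}D=d^{-(\ell+j)/2}\leqslant\theta^{\ell+j}.\qquad(14)$$

We now choose a matrix $\mathbf W\in\{\pm D^{-1/2}\}^{D\times m_a}$. For any $\mathbf H\in\mathbb R^{D\times D}$, the quantity $(\mathbf W\boldsymbol a_i)^T\mathbf H(\mathbf W\boldsymbol a_{i'})$ is a quadratic form in the signs of $\mathbf W$. Its matrix is $D^{-1}\mathbf H\otimes\boldsymbol a_i\boldsymbol a_{i'}^T$, with trace $D^{-1}(\operatorname{tr}\mathbf H)\langle\boldsymbol a_i,\boldsymbol a_{i'}\rangle$ and Frobenius norm $\|\mathbf H\|_F/D$.

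Apply Lemma 7 to these forms, for all $i,i'$ and for $\mathbf H$ ranging over $\mathbf\Sigma$ and all the $\mathbf P_v$. There are at most $3M^\ell n_a^2$ forms in at most $Dn_a$ variables, so $\kappa\leqslant C(\ell+\log n_a)$. By bilinearity, $\boldsymbol w=\mathbf{WA}\boldsymbol x$ satisfies

$$\Big|\boldsymbol w^T\mathbf H\boldsymbol w-\frac{\operatorname{tr}\mathbf H}D\|\mathbf A\boldsymbol x\|_2^2\Big|\leqslant3\kappa\frac{\|\mathbf H\|_F}D\|\boldsymbol x\|_1^2\qquad(15)$$

for every $\boldsymbol x$ and each of these matrices $\mathbf H$.

Let $\ell$ be the least positive even integer for which $6\kappa\theta^\ell\leqslant\delta'/k$. Minimality gives $\theta^{-\ell}\leqslant Ck(\ell+\log n_a)$. Since $k\leqslant n_a$, it follows that $\ell\leqslant C\log n_a$ and

$$D\leqslant C\,(k\log n_a)^{2T/(T-2)}.\qquad(16)$$

Put $S^2=\|\mathbf A\boldsymbol x\|_2^2+\|\boldsymbol x\|_1^2/k$. Then (13)–(15) give

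$$\big|\|f\|_{L_2}^2-\|\mathbf A\boldsymbol x\|_2^2\big|\leqslant\delta'\|\boldsymbol x\|_1^2/k,\qquad e(v)\leqslant S^2\theta^{|v|}\ \text{ for all }v.$$

In particular, $\|f\|_{L_2}\leqslant S$. Proposition 13 yields $\|f\|_{L_p}\leqslant KS$ with $K=2D^{1/T}$.

Apply Lemma 8 to the set of leaves, with this $K$ and with $\delta'$. For all $r\in[2,p]$, the resulting function $F$ satisfies

$$\big|\gamma_r^{-2}\|F\|_{L_r}^2-\|\mathbf A\boldsymbol x\|_2^2\big|\leqslant4\delta'S^2=\delta S^2.$$

Let $m=|\Omega'|$, and let $\mathbf\Phi$ be the composition of $\mathbf W$, the map $\boldsymbol w\mapsto f$, and the map $f\mapsto F/\sqrt m$. Then $\|\mathbf{\Phi A}\boldsymbol x\|_r=m^{1/r-1/2}\|F\|_{L_r}$, which proves (4).

It remains to count rows. Since $M\leqslant2d^{(\beta+1)/2}\leqslant d^{(\beta+1)/2+1/T}$,

$$m\leqslant K^{C_1}M^\ell\leqslant2^{C_1}D^{\frac{\beta+1}2+\frac{C_1+1}T}.$$

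The constant $C_1=C_1(p,\delta')$ does not depend on $T$. By (16), the resulting exponent of $k\log n_a$ tends to $\beta+1=p/2+1$ as $T\to\infty$. A sufficiently large fixed $T$ therefore gives (3).

Finally, $\ell=O(\log n_a)$. The tree has polynomial size, and the procedures of Lemmas 7, 8, and 9 all run in polynomial time. $\square$

## B. PROOF OF THEOREM 6

Write $\boldsymbol h=\hat{\boldsymbol x}-\boldsymbol x$, $s=n_x$, and $\sigma=\|\boldsymbol x-\boldsymbol x_{\mathcal X}\|_q$. Both $\boldsymbol x$ and $\hat{\boldsymbol x}$ are feasible, so $\|\mathbf{\Phi A}\boldsymbol h\|_p\leqslant\eta+\varepsilon_p$. Also, $\|\mathbf A\boldsymbol h\|_2^2\geqslant\|\boldsymbol h\|_2^2-\mu\|\boldsymbol h\|_1^2$ and $\mu\leqslant1/k$. Inequality (4) with $\delta=1/2$ now gives $\|\boldsymbol h\|_2^2\leqslant2\nu_p^{-2}(\eta+\varepsilon_p)^2+2\|\boldsymbol h\|_1^2/k$. Hence

$$\|\boldsymbol h\|_2\leqslant\frac{\sqrt2\,(\eta+\varepsilon_p)}{\nu_p}+\frac{\|\boldsymbol h\|_1}{6\sqrt s}.\qquad(17)$$

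Minimality of $\hat{\boldsymbol x}$ and the triangle inequality for $\|\cdot\|_q^q$ give

$$\|\boldsymbol h_{\mathcal X^c}\|_q^q\leqslant\|\boldsymbol h_{\mathcal X}\|_q^q+2\sigma^q.$$

This remains true when $\mathcal X$ is replaced by $\mathcal S=\mathrm{supp}_s(\boldsymbol h)$. Define $b\geqslant0$ by $sb^q=\|\boldsymbol h_{\mathcal S}\|_q^q+2\sigma^q$. The entries of $\boldsymbol h$ outside $\mathcal S$ have magnitude at most $b$, so

$$\|\boldsymbol h_{\mathcal S^c}\|_1\leqslant b^{1-q}\|\boldsymbol h_{\mathcal S^c}\|_q^q\leqslant sb.$$

By the power mean inequality, $b^q\leqslant(\|\boldsymbol h\|_2/\sqrt s)^q+2\sigma^q/s$. It follows that $b\leqslant2\|\boldsymbol h\|_2/\sqrt s+C_qs^{-1/q}\sigma$ for a suitable $C_q$. Therefore

$$\|\boldsymbol h\|_1\leqslant3\sqrt s\,\|\boldsymbol h\|_2+C_qs^{1-1/q}\sigma.$$

Substituting this into (17) and rearranging proves the theorem. $\square$

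## C. REFERENCES

[1] G. Pope, C. Studer, and M. Baes, "Coherence-based recovery guarantees for generalized basis-pursuit de-quantizing," *Proc. ICASSP*, 2012.

[2] L. Jacques, D. K. Hammond, and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 559–571, 2011.

[3] G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson, and C. M. Newman, "On uncomplemented subspaces of $L_p$, $1<p<2$," *Israel J. Math.*, vol. 26, 1977.

[4] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[5] S. Foucart, "Linearly embedding sparse vectors from $\ell_2$ to $\ell_1$ via deterministic dimension-reducing maps," arXiv:2310.18565, 2023.

[6] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Structures Algorithms*, vol. 3, 1992.

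[7] J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

[8] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[9] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction," *Proc. APPROX/RANDOM*, pp. 632–641, 2010.

[10] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[11] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. System Sci.*, vol. 37, 1988.

[12] L. Engebretsen, P. Indyk, and R. O'Donnell, "Derandomized dimensionality reduction with applications," *Proc. SODA*, 2002.

[13] N. Alon, J. Bruck, J. Naor, M. Naor, and R. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inf. Theory*, vol. 38, pp. 509–516, 1992.

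[14] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," *Proc. STOC*, pp. 615–620, 2007.

[15] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between restricted isometry properties and sparse recovery conditions," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[16] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[17] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.
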